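\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\ZZ}{\mathsf{Z}}
\newcommand{\Act}{\mathsf{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\begin{abstract}
Symbolic models whose states are the last few inputs avoid gridding the state space. They require incremental stability, which a single state-triggered switch can destroy. We study sampled-data stochastic hybrid systems whose finitely many modes share an incremental Lyapunov function with exponential rate $\chi$. A finite logic selects the mode by comparing Lipschitz functions of the state with thresholds, and it accepts external commands at an information rate $h<\chi$. We prove that, if the thresholds avoid a set of Hausdorff dimension at most $h/\chi$, then the last $N$ modes and noise increments determine the current comparisons, except with probability exponentially small in $N$. The bound is uniform in time and over supervisors, and the noise may be degenerate. If there is no noise, or if the logic reads the law of the state, then the system started from any bounded set has an \emph{exact} finite bisimulation. For this conclusion the condition $h<\chi$ and the dimension bound are both sharp. For a given initial state and thresholds outside a set of measure $\ve$, the exact model has size polynomial in $1/\ve$, with an exponent independent of the state dimension. In particular, piecewise contractions of any dimension with arbitrary Lipschitz switching functions are asymptotically periodic for all thresholds outside a set of Hausdorff dimension zero.
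\end{abstract}

\title[Symbolic Models at Almost Every Switching Threshold]{Symbolic Models for Sampled-Data Hybrid Systems with Incrementally Stable Modes at Almost Every Switching Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

Formal synthesis replaces a control system by a finite model on which temporal logic problems can be solved automatically. Most such models are built from a partition of the state space \cite{GPT,ZMMAL,LSAZ}, whose size grows exponentially with the dimension \cite{DG}. Zamani, Tkachev and Abate \cite{ZTA}, building on \cite{LGG,ZAG}, avoid the partition. An incrementally stable system forgets its past, so its last $N$ inputs can serve as a symbolic state. The output of this state is the random variable obtained by applying those inputs from a fixed source state.

Two limitations separate this construction from the verification and synthesis of stochastic \emph{hybrid} systems. First, it controls a moment of the distance between outputs, which does not tell on which side of a threshold the state lies. Second, the whole system has to be incrementally stable. Thermostats, quantized controllers and vehicle-actuated traffic lights typically violate this requirement even when every mode is strongly contracting, because two nearby states can trigger different modes. One wrong comparison may then change the entire future. Moreover, feedback tends to drive the state \emph{towards} the switching surface. It is not obvious that moving the surface helps, since the trajectories move with it.

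This paper shows that both limitations disappear for almost every position of the switching surfaces, provided that the modes have a common contraction rate $\chi$, switching takes place at sampling instants, and external commands arrive at an information rate $h<\chi$. The number of modes and the complexity of the feedback logic do not enter this condition. Under these assumptions we prove the following.
\begin{itemize}
\item The input-sequence model of memory $N$ evaluates the guards correctly, except with probability exponentially small in $N$ at each step (Theorem~\ref{thm:main}). No transition density is needed.
\item If there is no noise, or if the guards read the law of the state as the labels in \cite{ZTA} do, then the model is exactly bisimilar to the hybrid system (Theorem~\ref{thm:bisim}).
\item If the guards read the noisy state, then a finite Markov model of polynomial size reproduces the law of the discrete trace over a given horizon, in total variation, for all supervisors that observe this trace (Theorem~\ref{thm:markov}).
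\item A closed loop without commands has finitely many ergodic stationary laws. Without noise, it has finitely many periodic orbits, and they attract every trajectory (Theorem~\ref{thm:closed}).
\end{itemize}
The dynamics and the guard functions are never perturbed: only a null set of threshold values is excluded. Proposition~\ref{prop:sharp} shows that exact bisimilarity can fail on an interval of thresholds, up to a countable set, as soon as $h\geq\chi$.

The main step is to show that feedback switching generates almost no entropy. A trajectory can branch only when it is close to a threshold. If this happens often, then both halves of a long mode sequence encode the leading digits of the same threshold. This redundancy costs a fixed amount of entropy per symbol each time the length is doubled, so it cannot persist through many doublings.

\section{Stochastic Hybrid Systems}

\subsection{Notation}
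For a finite set $\UU$, we write $\UU^k$ and $\UU^{\leq k}$ for the words of length $k$ and of length at most $k$. The oldest letter is on the left. The symbol $|\cdot|$ denotes the cardinality of a finite set, the length of a word, or the length of an interval. Logarithms are natural, and $\dim_H$ is Hausdorff dimension. A vector $\theta\in\R^\ell$ \emph{avoids} a set $E\subseteq\R$ if none of its coordinates lies in $E$.

\subsection{Sampled systems}\label{ssec:sampled}
A \emph{sampled system} consists of a complete separable metric space $(X,\dd)$, a set $\UU$ of $m\geq2$ modes, i.i.d.\ random elements $\varsigma_0,\varsigma_1,\ldots$, and a measurable map $F$. It evolves by
\[
x_{k+1}=F(x_k,u_k,\varsigma_k).
\]
It is \emph{noise-free} if $F$ does not depend on $\varsigma_k$. In that case $F_w(x)$ denotes the state reached from $x$ under the word $w$.

Consider a stochastic control system
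\begin{equation}\label{eq:sde}
\mathrm{d}\xi=f(\xi,u)\,\mathrm{d}t+\sigma(\xi)\,\mathrm{d}W_t
\end{equation}
on $\R^d$, with Lipschitz coefficients and with $u\in\UU$ held constant over periods of length $\tau$. It defines two sampled systems.
\begin{itemize}
\item In the \emph{pathwise system}, $X=\R^d$, the noise $\varsigma_k$ is the path of Brownian increments over the $k$th period, and $F$ is the solution map.
\item In the \emph{system of laws}, $X$ is the space of probability measures with finite $q$th moment, $q\geq 1$, with the $q$-Wasserstein metric, and $F$ propagates a law over one period. This system is noise-free and infinite-dimensional. It describes, for instance, a large population controlled through its statistics.
\end{itemize}

\subsection{Switching logic}
Let $g_1,\ldots,g_\ell:X\to\R$ be $1$-Lipschitz \emph{guard functions}, not necessarily distinct. Other Lipschitz constants are handled by rescaling. Given thresholds $\theta\in\R^\ell$, the \emph{label} $\Lambda_\theta(x)\in\{0,1\}^\ell$ has $i$th coordinate $1$ exactly when $g_i(x)\leq\theta_i$. For the system of laws, an example is the moment distance to a nonempty set $A$,
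\[
g(\mu)=\inf_{a\in A}\Big(\int\|x-a\|^q\,\mu(\mathrm{d}x)\Big)^{1/q},
\]
which is used to label symbolic states in \cite{ZTA}.

\begin{definition}
A \emph{logic} consists of a finite set $\ZZ$, a nonempty finite set of commands $\Act(z)$ for each $z\in\ZZ$, and an update map $\Delta$. Together with a sampled system and guards, it defines the hybrid system $\HH_\theta$:
\[
b_k=\Lambda_\theta(x_k),\quad v_k\in\Act(z_k),\quad (u_k,z_{k+1})=\Delta(z_k,b_k,v_k),\quad x_{k+1}=F(x_k,u_k,\varsigma_k).
\]
The sequence $(z_k,b_k,v_k,u_k)_k$ is the \emph{trace}. A \emph{path of the logic} is any such sequence that obeys the two middle relations, with arbitrary labels and initial state. The logic has \emph{command rate} $h\geq0$, with constant $C\geq1$, if every path satisfies
\begin{equation}\label{eq:rate}
\prod_{t=0}^{k-1}|\Act(z_t)|\leq Ce^{hk}\qquad\text{for all }k.
\end{equation}
\end{definition}

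If one of $M$ commands is chosen every $D$ samples, then we may take $h=(\log M)/D$ and $C=M$. The logic may still change the mode at every sample. If all the sets $\Act(z)$ are singletons, we call $\HH_\theta$ a \emph{closed loop} and take $h=0$ and $C=1$.

A \emph{supervisor} chooses the commands without anticipating the noise. Precisely, there is a filtration $(\mathcal F_k)$ such that $x_k,z_k,v_k$ are $\mathcal F_k$-measurable, while $\varsigma_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Commands can represent control decisions or discrete disturbances.

\section{Incremental Stability}

The following assumption is in force throughout. It compares two trajectories that use the \emph{same} mode, and it does not make $\HH_\theta$ incrementally stable.

\begin{assumption}\label{ass}
There are a measurable function $V$ on $X\times X$ and constants $c\geq1$ and $\chi>0$ such that, for all $x,x'\in X$ and $u\in\UU$,
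\begin{gather*}
\dd(x,x')\leq V(x,x')\leq c\,\dd(x,x'),\\
\EE\,V\big(F(x,u,\varsigma_0),F(x',u,\varsigma_0)\big)\leq e^{-\chi}V(x,x').
\end{gather*}
A \emph{source state} $x_*\in X$ is fixed, and $\eta:=\max_u\EE\,\dd(F(x_*,u,\varsigma_0),x_*)$ is finite.
\end{assumption}

Suppose that \eqref{eq:sde} has a $\delta$-ISS-M$_q$ Lyapunov function $V_0$ with rate $\kappa$ in the sense of \cite{ZMMAL,ZTA}, and that $\underline a\|x-x'\|^q\leq V_0(x,x')\leq\overline a\|x-x'\|^q$ with $\underline a>0$. Under a common input, the expectation of $V_0$ contracts by the factor $e^{-\kappa\tau}$ in each period \cite{ZMMAL}. Both systems of Subsection~\ref{ssec:sampled} then satisfy Assumption~\ref{ass} with
\[
\chi=\kappa\tau/q,\qquad c=(\overline a/\underline a)^{1/q}.
\]
For the pathwise system, take $V=(V_0/\underline a)^{1/q}$ and use Jensen's inequality. For the system of laws, take the infimum of $(\EE V_0/\underline a)^{1/q}$ over all couplings.

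Given a trajectory of $\HH_\theta$ and $0\leq j\leq k$, the \emph{replica} $x_k^{[j]}$ is the state obtained by starting from $x_*$ at time $k-j$ and applying the modes and noises that this trajectory uses at times $k-j,\ldots,k-1$. For $R\geq0$ put
\[
L_0=\frac{c\eta}{1-e^{-\chi}},\qquad L=L_0+cR,\qquad S=2C|\ZZ|(1+L).
\]

\begin{lemma}\label{lem:forget}
If $\EE\,\dd(x_0,x_*)\leq R$, then for every $\theta$, every supervisor and all $0\leq j\leq k$,
\[
\EE\,\dd(x_k,x_k^{[k]})\leq cRe^{-\chi k},\qquad \EE\,\dd(x_k^{[k]},x_k^{[j]})\leq L_0e^{-\chi j}.
\]
In particular, $\EE\,\dd(x_k,x_k^{[j]})\leq Le^{-\chi j}$. The second inequality holds for every initial condition.
\end{lemma}

\begin{proof}
Each mode is chosen before the corresponding noise, so Assumption~\ref{ass} can be iterated by conditioning. This gives the first inequality. At time $k-j$, the trajectories defining $x_k^{[j+1]}$ and $x_k^{[j]}$ are at expected distance at most $\eta$. Hence $\EE\,\dd(x_k^{[j+1]},x_k^{[j]})\leq c\eta e^{-\chi j}$. Summing gives the second inequality.
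\end{proof}

\section{Systems and Equivalence Relations}

A noise-free $\HH_\theta$ is a transition system. Its states are the pairs $(x,z)$, the output of such a state is $(z,\Lambda_\theta(x))$, and there is one successor for each command in $\Act(z)$.

A \emph{bisimulation} between two systems of this form is a relation such that related states have equal outputs and, for every command, related successors. No error in the outputs is allowed. A system \emph{has a finite bisimulation} if bisimilarity has finitely many classes on its states. Since each command has a unique successor, two states are bisimilar exactly when they produce the same outputs under all command sequences.

For systems with noise, we compare the laws of the traces in total variation. This controls the probability of every property of the trace, without enlarging or shrinking the sets that occur in the property.

\section{Symbolic Models for Stochastic Hybrid Systems}

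\subsection{The input-sequence model}
The model $\HH_\theta^N$ runs the same logic as $\HH_\theta$. At time $k$, however, it evaluates the guards at the state obtained from $x_*$ by applying its own last $\min\{k,N\}$ modes and the corresponding noises. This is the model of \cite{ZTA}, with its output fed back into the logic. In the noise-free case it is a finite transition system. Its states are the pairs $(w,z)\in\UU^{\leq N}\times\ZZ$, of which there are at most $2|\ZZ|m^N$, and the output of $(w,z)$ is $(z,\Lambda_\theta(F_w(x_*)))$.

\subsection{Main results}
We begin with a combinatorial lemma. The interval $I^i_t(w)$ below should be read as the set of values of the $i$th guard that are possible at time $t$ when the most recent modes are $w$.

\begin{definition}\label{def:intervals}
Let $a,\chi'>0$. An \emph{$(a,\chi')$-interval system of length $n$} is a family of closed intervals $I^i_t(w)\subseteq\R$, possibly empty or unbounded, indexed by $1\leq i\leq\ell$, $0\leq t\leq n$ and $w\in\UU^{\leq t}$, such that
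\begin{equation}\label{eq:nested}
I^i_t(uw)\subseteq I^i_t(w),\qquad\text{and}\qquad |I^i_t(w)|\leq2e^{-\chi'|w|}\ \text{ if }|w|\geq an.
\end{equation}
A path $(z_t,b_t,v_t,u_t)_{0\leq t<n}$ of the logic is \emph{$\theta$-consistent} if, for all $i$ and $t<n$, some $y\in I^i_t(u_0\cdots u_{t-1})$ satisfies $b_{t,i}=\mathbf 1\{y\leq\theta_i\}$.
\end{definition}

\begin{lemma}\label{lem:key}
Let $0<s\leq1$ and $h<s\chi'$. There are constants $a\in(0,1)$ and $\gamma_0,\Gamma_0>0$, depending only on $m,\ell,h,\chi',s$, with the following property. For every $(a,\chi')$-interval system of length $n\geq\Gamma_0\log(2C|\ZZ|)$, there is a finite union of intervals $D=\bigcup_jD_j$ such that
\begin{itemize}
\item[(i)] $\sum_j|D_j|^s\leq e^{-\gamma_0n}$;
\item[(ii)] if $\theta$ avoids $D$, then every $\theta$-consistent path satisfies $\theta_i\notin I^i_n(u_0\cdots u_{n-1})$ for all $i$.
\end{itemize}
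The relation $y\in D$ is Borel in $y$ and in the endpoints of the intervals of the system.
\end{lemma}

The proofs of this lemma and of the remaining results of this section are in the Appendix. The main theorem states that a hybrid system rarely comes close to its own switching surfaces.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $h<\chi$. For each $s\in(h/\chi,1]$ there are constants $\gamma,\Gamma>0$, depending only on $m,\ell,h,\chi,s$, and Borel sets $\R\supseteq E_1\supseteq E_2\supseteq\cdots$, such that the following holds for all $R\geq0$ and $N\geq\Gamma\log S$.
\begin{itemize}
\item[(i)] We have $\nu(E_N)\leq e^{-\gamma N}$ for every Borel measure $\nu$ that satisfies $\nu(I)\leq|I|^s$ on all intervals. For $s=1$ this includes Lebesgue measure.
\item[(ii)] Let $\theta$ avoid $E_N$. Consider any supervisor, any initial condition with $\EE\,\dd(x_0,x_*)\leq R$, and any $k\geq n\geq N$. With probability at least $1-e^{-\gamma n}$,
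\begin{equation}\label{eq:main}
\min_i|g_i(x_k)-\theta_i|>e^{-\chi n}\qquad\text{and}\qquad\Lambda_\theta(x_k)=\Lambda_\theta(x_k^{[n]}).
\end{equation}
\end{itemize}
Moreover, there is a set $E\subseteq\R$ with $\dim_HE\leq h/\chi$ such that every $\theta$ avoiding $E$ avoids $E_N$ for some $s$ and all large $N$.
\end{theorem}

Without noise, \eqref{eq:main} holds with certainty. This yields exact models.

\begin{theorem}\label{thm:bisim}
In the setting of Theorem~\ref{thm:main}, let the sampled system be noise-free. This includes the system of laws of \eqref{eq:sde}.
\begin{itemize}
\item[(i)] If $\theta$ avoids $E$, then the part of $\HH_\theta$ reachable from any bounded set of initial states has a finite bisimulation.
\item[(ii)] If $N\geq\Gamma\log S$ with $R=0$, and $\theta$ avoids $E_N$, then every state $(x_*,z)$ of $\HH_\theta$ is bisimilar to the state of $\HH^N_\theta$ given by the empty word and $z$.
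\end{itemize}
Consequently, for each $\ve\in(0,1)$ and all $\theta$ avoiding a set of Lebesgue measure at most $\ve$, the system started at $x_*$ has an exactly bisimilar model with at most $(S/\ve)^{\Gamma'}$ states. Here $\Gamma'$ depends only on $m,\ell,h,\chi$.
\end{theorem}

With noise, $\HH^N_\theta$ still reads a window of continuous random variables. These can be replaced by finitely many samples. We say that a supervisor \emph{observes the trace} if its command depends only on the past trace, on the current $z_k$ and $b_k$, and on independent randomization.

\begin{theorem}\label{thm:markov}
Suppose that Assumption~\ref{ass} holds and that $h<\chi$. Fix the initial state $(x_*,z_0)$, a horizon $T\geq1$ and $\ve\in(0,1)$, and take $R=0$. For all $\theta$ avoiding a set of Lebesgue measure at most $\ve$, there is a finite Markov decision process with outputs that has at most $(ST/\ve)^{\Gamma'}$ states and the following property. Under every supervisor that observes the trace, the laws of the first $T$ steps of its trace and of the trace of $\HH_\theta$ are within $\ve$ in total variation. Here $\Gamma'$ depends only on $m,\ell,h,\chi$.
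\end{theorem}

For closed loops the condition $h<\chi$ is automatic, and $\dim_HE=0$.

\begin{theorem}\label{thm:closed}
Let $\HH_\theta$ be a closed loop satisfying Assumption~\ref{ass}. Let $\theta$ avoid $E_N$ for some $s\in(0,1]$ and some $N\geq\Gamma\log S$, where $R=L_0$. This holds for some $s$ and $N$ whenever $\theta$ avoids the zero-dimensional set $E$.
\begin{itemize}
\item[(i)] The Markov chain $(x_k,z_k)$ has at most $2|\ZZ|m^N$ ergodic stationary laws. If $X=\R^d$, it has at least one.
\item[(ii)] If the sampled system is noise-free, then there are at most $|\ZZ|m^N$ periodic points, and every trajectory converges exponentially to a periodic orbit.
\end{itemize}
\end{theorem}

\begin{remark}
Up to renaming, there are only countably many logics and lists of guards drawn from a given finite family. Hence, for a given plant and given sensors, a \emph{single} set of Hausdorff dimension zero serves for all finite-state controllers. The thresholds need not be independent parameters either. For example, Theorem~\ref{thm:closed} applies to a uniform quantizer with finitely many levels, for all offsets outside a set of dimension zero.
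\end{remark}

\subsection{Control synthesis}
In the setting of Theorem~\ref{thm:bisim}, any temporal logic or mean-payoff problem on traces can be solved on the finite model. The resulting supervisor generates the same traces on $\HH_\theta$, so no relaxation of the specification is needed.

Exactness can be certified without knowing $\gamma$ or $E$. Start from $x_*$, explore the reachable states of $\HH_\theta^N$, and test whether
\[
\min_i|g_i(F_w(x_*))-\theta_i|>L_0e^{-\chi N}
\]
at all of them with $|w|=N$. If the test succeeds, then Lemma~\ref{lem:forget} and induction on time show that the model is exact. Conversely, suppose that $\theta$ avoids $E_{N_0}$, where $N_0\geq\Gamma\log S$. By \eqref{eq:main}, the test succeeds for every $N\geq N_0$ with $2L_0e^{-\chi N}\leq e^{-\chi N_0}$.

Theorem~\ref{thm:main} also applies to grid-based abstractions, with supervisors that may observe the whole state.

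\begin{corollary}\label{cor:grid}
Suppose that Assumption~\ref{ass} holds and that $h<\chi$, and fix the initial state $(x_*,z_0)$. There is $\gamma'>0$, depending only on $m,\ell,h,\chi$, such that the following holds for every $\theta$ avoiding a Lebesgue-null set and all sufficiently small $\ve$, depending on $\theta$. Let $\Pi:X\to X$ be measurable with $\dd(\Pi(x),x)\leq\ve$. Then replacing $F$ by $\Pi\circ F$ changes the supremum over supervisors of the probability of any set of traces of length $T$ by at most $T\ve^{\gamma'}$, for every $T$.
\end{corollary}

\subsection{Relationship with existing results in the literature}
The models of \cite{GPT,LGG,ZAG,ZTA} are approximate, and their modes are external inputs. A direct count shows when they are exact in the noise-free case: there are $m^N$ words, and each makes an interval of thresholds of length $O(e^{-\chi N})$ uncertain. This count is useful only if $\log m<\chi$, which fails under fast sampling. Theorem~\ref{thm:main} replaces $\log m$ by $h$. For \eqref{eq:sde}, with one of $M$ commands chosen every $t_c$ time units, the condition becomes
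\[
Me^{-\kappa t_c/q}<1.
\]
It involves neither the dimension, nor the number of modes, nor the sampling period.

The classical hybrid systems with finite bisimulations have very simple continuous dynamics or strong resets \cite{AHLP}. Finite bisimulations of stable switched linear systems are constructed in \cite{GDLB}; there, all modes drive the state to the same equilibrium. For stochastic hybrid systems, the standard bounds that are linear in the horizon and leave the specification unchanged assume regular transition densities \cite{AKLP,LSAZ}. Theorem~\ref{thm:markov} and Corollary~\ref{cor:grid} replace this assumption by contraction of the modes, a bound on the command rate, and a typical threshold.

With a one-state logic, Theorem~\ref{thm:closed}(ii) concerns piecewise contractions. Their typical asymptotic periodicity is known on the interval \cite{NPR} and for families of affine maps of the plane \cite{BD}. Exceptional sets of dimension zero are known for piecewise affine interval maps \cite{LN,Gai}. In higher dimensions, Jain and Liverani \cite{JL} prove topological genericity under perturbations of the system. Gaiv\~ao and Pires \cite{GP} give criteria for almost sure periodicity and apply them to piecewise affine maps with polyhedral partitions. Chazelle \cite{Cha} treats piecewise linear influence systems by randomizing thresholds. To our knowledge, the statement for arbitrary fixed nonlinear contractions and arbitrary Lipschitz switching functions is new, as is its stochastic counterpart.

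The obstacle in higher dimensions is that a piecewise contraction can have positive entropy \cite{KR}. The last step of Lemma~\ref{lem:key}, which weighs the number of itineraries against the contraction, is familiar from the works above. The new part is its first step, which bounds the branching without any transversality or algebraic structure. That step is related to the small boundary property \cite{LW}. Comparing the numbers of words of lengths $k$ and $2k$ is a device used by Bressaud and Quas \cite{BQ}.

\section{Examples}

\subsection{Vehicle-actuated traffic lights}
The five-dimensional road model of \cite{ZTA} has three modes and is driven by a single Brownian motion. The constants reported there are $q=2$, $\kappa=300$ and $\tau=0.00277$ hours, that is, ten seconds. Thus $\chi\approx0.4155$ and $(\log3)/\chi\approx2.64$, so the direct count with these constants gives no conclusion.

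Now let an arbitrary finite logic switch the lights according to whether the cell occupancies exceed given levels. For all levels outside a set of dimension zero, the closed loop has a finite nonzero number of ergodic stationary laws. If the logic reads the mean occupancies instead, then the schedule is eventually periodic. Suppose in addition that a supervisor chooses between two signal plans once a minute. Then $h=(\log2)/6$, and the exceptional levels have dimension less than $0.28$. A choice every twenty seconds is also covered, with dimension less than $0.84$.

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Let $x_{k+1}=e^{-\chi}x_k+v_k$ on $\R$, with $x_0=0$, free commands $v_k\in\{0,1\}$ and guard $g(x)=x$, so that $h=\log2$. The thresholds for which the reachable system has no finite bisimulation form a set of Hausdorff dimension $\min\{1,h/\chi\}$. If $h\geq\chi$, this set contains all but countably many points of an interval.
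\end{proposition}

\begin{proof}
The reachable states are dense in the set
\[
K=\Big\{\sum_{j\geq0}a_je^{-\chi j}:a_j\in\{0,1\}\Big\}.
\]
This is a self-similar Cantor set of dimension $h/\chi$ if $h<\chi$, and an interval otherwise. A finite bisimulation makes the language $\{w:F_w(0)\leq\theta\}$ regular. If $\theta<\theta'<\theta''$ lie in $K$, then some reachable state lies in $(\theta,\theta'')$, so the languages at $\theta$ and $\theta''$ differ. Each regular language therefore arises from at most two points of $K$, and only countably many points of $K$ admit a finite bisimulation. The upper bound on the dimension follows from Theorem~\ref{thm:bisim}.
\end{proof}

Exceptional thresholds also occur without commands. The closed loop $x_{k+1}=e^{-\chi}x_k+\mathbf 1\{x_k\leq\theta\}$ is a contracted rotation, and its rotation number is irrational for uncountably many $\theta$ \cite{LN}.

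\section{Conclusions}
When the modes contract faster than commands supply information, input-sequence models remain valid under state-triggered switching for almost every threshold. They are exact without noise and for guards on the law. Otherwise they err with exponentially small probability at each step.

The exponents in our size bounds do not depend on the state dimension, but the proof gives very large values for them, and we have not tried to optimize them. The results also do not decide whether a particular threshold is exceptional. In the noise-free case, the test in Subsection~5.3 certifies exactness for every threshold vector that avoids $E$.

\begin{thebibliography}{99}
\bibitem{AKLP} A. Abate, J.-P. Katoen, J. Lygeros, and M. Prandini. Approximate model checking of stochastic hybrid systems. \emph{European Journal of Control}, 16, 2010.
\bibitem{AHLP} R. Alur, T. A. Henzinger, G. Lafferriere, and G. J. Pappas. Discrete abstractions of hybrid systems. \emph{Proceedings of the IEEE}, 88, 2000.
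\bibitem{GDLB} E. Aydin Gol, X. Ding, M. Lazar, and C. Belta. Finite bisimulations for switched linear systems. \emph{IEEE Transactions on Automatic Control}, 59, 2014.
\bibitem{BQ} X. Bressaud and A. Quas. Rate of approximation of minimizing measures. \emph{Nonlinearity}, 20, 2007.
\bibitem{BD} H. Bruin and J. H. B. Deane. Piecewise contractions are asymptotically periodic. \emph{Proceedings of the AMS}, 137, 2009.
\bibitem{Cha} B. Chazelle. Diffusive influence systems. \emph{SIAM Journal on Computing}, 44, 2015.
\bibitem{DG} G. Delimpaltadakis and G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.
\bibitem{Gai} J. P. Gaiv\~ao. Hausdorff dimension of the exceptional set of interval piecewise affine contractions. Preprint.
\bibitem{GP} J. P. Gaiv\~ao and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. Preprint.
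\bibitem{GPT} A. Girard, G. Pola, and P. Tabuada. Approximately bisimilar symbolic models for incrementally stable switched systems. \emph{IEEE Transactions on Automatic Control}, 55, 2010.
\bibitem{JL} S. Jain and C. Liverani. Piecewise contractions. \emph{Ergodic Theory and Dynamical Systems}, 2025.
\bibitem{KR} B. Kruglikov and M. Rypdal. A piece-wise affine contracting map with positive entropy. \emph{Discrete and Continuous Dynamical Systems}, 16, 2006.
\bibitem{LN} M. Laurent and A. Nogueira. Rotation number of contracted rotations. \emph{Journal of Modern Dynamics}, 12, 2018.
\bibitem{LSAZ} A. Lavaei, S. Soudjani, A. Abate, and M. Zamani. Automated verification and synthesis of stochastic hybrid systems: A survey. \emph{Automatica}, 146, 2022.
\bibitem{LGG} E. Le Corronc, A. Girard, and G. Goessler. Mode sequences as symbolic states in abstractions of incrementally stable switched systems. \emph{IEEE Conference on Decision and Control}, 2013.
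\bibitem{LW} E. Lindenstrauss and B. Weiss. Mean topological dimension. \emph{Israel Journal of Mathematics}, 115, 2000.
\bibitem{Mat} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{NPR} A. Nogueira, B. Pires, and R. A. Rosales. Asymptotically periodic piecewise contractions of the interval. \emph{Nonlinearity}, 27, 2014.
\bibitem{ZAG} M. Zamani, A. Abate, and A. Girard. Symbolic models for stochastic switched systems: A discretization and a discretization-free approach. \emph{Automatica}, 55, 2015.
\bibitem{ZMMAL} M. Zamani, P. Mohajerin Esfahani, R. Majumdar, A. Abate, and J. Lygeros. Symbolic control of stochastic systems via approximately bisimilar finite abstractions. \emph{IEEE Transactions on Automatic Control}, 59, 2014.
\bibitem{ZTA} M. Zamani, I. Tkachev, and A. Abate. Towards scalable synthesis of stochastic control systems. arXiv:1602.01358, 2016.
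\end{thebibliography}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Define, in this order,
\begin{gather*}
\delta=\frac{s\chi'-h}{4},\qquad p=\min\Big\{\frac12,\frac{\delta}{2\ell}\Big\},\qquad \zeta=\frac{sp\chi'}{2},\qquad \beta=\frac{\log m+\zeta}{p},\\
J=\Big\lceil\frac{4(\log m+\beta)}{\zeta}\Big\rceil,\qquad K=\Big\lceil\frac{2\ell\log m}{\delta}\Big\rceil,\qquad a=\frac{p}{2^{J+1}K}.
\end{gather*}
Put $r=\lfloor n/(2^JK)\rfloor$, $H=2^Jr$ and $n'=KH$. Below, ``for large $n$'' means for $n\geq\Gamma_0\log(2C|\ZZ|)$, with $\Gamma_0$ sufficiently large in terms of $m,\ell,h,\chi',s$. For large $n$ we have $n/2\leq n'\leq n$ and $pr\geq an$.

For $0\leq j\leq J$, divide the times $n-n',\ldots,n-1$ into consecutive \emph{blocks of level $j$}, of length $k_j=2^jr$. There are $K$ blocks of level $J$.

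\smallskip
\emph{Step 1: for most thresholds, few comparisons are ambiguous.}
Fix $i$ and omit it from the notation. For a block $B$ of length $k$ starting at time $t_0$, a word $w=w_0\cdots w_{k-1}$ and $y\in\R$, let
\[
\alpha_B(w,y)=\big|\{0\leq t<k:\ y\in I_{t_0+t}(w_0\cdots w_{t-1})\}\big|.
\]
If $B$ has first half $B'$ and second half $B''$, then the inclusion in \eqref{eq:nested} gives
\begin{equation}\label{eq:subadd}
\alpha_B(w'w'',y)\leq\alpha_{B'}(w',y)+\alpha_{B''}(w'',y).
\end{equation}
We construct sets $\R=Y_0\supseteq Y_1\supseteq\cdots\supseteq Y_J$, each obtained from the previous one by removing finitely many bounded intervals, such that
\begin{equation}\label{eq:few}
\alpha_B(w,y)\leq2pH\qquad\text{for all blocks $B$ of level $J$, }w\in\UU^H,\ y\in Y_J.
\end{equation}

Suppose that $Y_j$ has been defined, and write $k=k_j$. For blocks $B$ of level $j$, define weights and their largest total by
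\[
\pi_B(w)=\max_{y\in Y_j}e^{\beta\alpha_B(w,y)},\qquad P_j=\max_B\sum_{w\in\UU^k}\pi_B(w).
\]
For $j<J$, partition $\R$ into the half-open \emph{cells} of the grid of mesh $2e^{-\chi'pk}$ through the origin. Say that $w$ \emph{points to} a cell, in the block $B$, if the cell meets $I_{t_0+t}(w_0\cdots w_{t-1})$ for some $t$ with $pk\leq t<k$. Since $pk\geq an$, each of these intervals meets at most two cells. So a word points to at most $2k$ cells. Furthermore,
\begin{equation}\label{eq:point}
\text{if $w$ does not point to the cell of $y$, then }\alpha_B(w,y)\leq pk+1.
\end{equation}

Call a cell \emph{popular} for $B$ if the words that point to it have total weight greater than $e^{-\zeta k}P_j$. Each block has at most $2ke^{\zeta k}$ popular cells. Obtain $Y_{j+1}$ from $Y_j$ by removing the popular cells of all $n'/k$ blocks of level $j$. The sum of the $s$th powers of their lengths is at most
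\begin{equation}\label{eq:removed}
\frac{n'}{k}\cdot2ke^{\zeta k}\cdot2e^{-2\zeta k}\leq4ne^{-\zeta r}.
\end{equation}

We now bound $P_{j+1}$. Let $B$ be a block of level $j+1$ with halves $B'$ and $B''$. For each pair $w',w''\in\UU^k$, choose $y\in Y_{j+1}$ attaining $\pi_B(w'w'')$. There are two kinds of pairs.
\begin{itemize}
\item Both words point to the cell of $y$. By \eqref{eq:subadd}, $\pi_B(w'w'')\leq\pi_{B'}(w')\pi_{B''}(w'')$. The cell of $y$ is not popular for $B''$, and for fixed $w'$ it is one of at most $2k$ cells. These pairs therefore have total weight at most $2ke^{-\zeta k}P_j^2$.
\item One of the words does not point to the cell of $y$. By \eqref{eq:subadd} and \eqref{eq:point},
\[
\pi_B(w'w'')\leq e^{\beta(pk+1)}\big(\pi_{B'}(w')+\pi_{B''}(w'')\big).
\]
These pairs have total weight at most $2e^\beta m^ke^{\beta pk}P_j=2e^\beta e^{-\zeta k}e^{2\beta pk}P_j$.
\end{itemize}
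Hence, if $P_j\geq e^{2\beta pk}$, then for large $n$
\[
P_{j+1}\leq(2k+2e^\beta)e^{-\zeta k}P_j^2\leq e^{-\zeta k/2}P_j^2.
\]
In terms of $\phi_j=(\log P_j)/k_j$, this says that $\phi_{j+1}\leq\phi_j-\zeta/4$ whenever $\phi_j\geq2\beta p$. Since $\phi_0\leq\log m+\beta$, the choice of $J$ implies that $\phi_j<2\beta p$ for some $j\leq J$. At that level every weight is less than $e^{2\beta pk_j}$. Thus $\alpha_B(w,y)\leq2pk_j$ for all blocks of level $j$, all words and all $y\in Y_j$. Now \eqref{eq:few} follows from \eqref{eq:subadd}.

Carry out this construction for each $i$, and let $D'$ be the union of all the removed cells.

\smallskip
\emph{Step 2: few words are consistent with any of the remaining thresholds.}
Consider the intervals $I^i_{t_0+|w|}(w)$, where $t_0$ is the first time of a block of level $J$ and $|w|<H$. For each $i$ there are at most $Km^H$ of them. The \emph{type} of $\theta$ records, for each nonempty interval of this kind, whether $\theta_i$ lies below it, in it, or above it. There are at most $(2Km^H+1)^\ell$ types. By the choice of $K$, this is at most $e^{\delta n'}$ for large $n$.

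Fix a block $B$ of level $J$, starting at $t_0$, and the type of some $\theta$ that avoids $D'$. For each logic state at time $t_0$, form a tree of paths of the logic through $B$ as follows. Consider a node with logic state $z$, and let $w$ be the modes used since $t_0$. Any command in $\Act(z)$ is allowed. The $i$th label may take either value if $\theta_i\in I^i_{t_0+|w|}(w)$. Otherwise it takes the value dictated by the side on which $\theta_i$ lies. If one of these intervals is empty, the node has no children.

These trees depend only on the block and the type. By \eqref{eq:nested}, they contain the restriction to $B$ of every path that is consistent with a threshold vector of that type. By \eqref{eq:rate} and \eqref{eq:few}, the product of the numbers of children along any branch of length $H$ is at most $Ce^{hH}2^{2p\ell H}$. This also bounds the number of such branches in one tree, because a uniform random descent follows each branch with probability at least the reciprocal of this quantity. For large $n$, the trees for $B$ therefore contain at most
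\[
|\ZZ|Ce^{hH}2^{2p\ell H}\leq e^{(h+2\delta)H}
\]
mode words of length $H$.

Multiply over the $K$ blocks and sum over the types. We obtain one set $\mathcal W\subseteq\UU^{n'}$, with $|\mathcal W|\leq e^{(h+3\delta)n'}$, that contains the last $n'$ modes of every $\theta$-consistent path, for every $\theta$ avoiding $D'$.

\smallskip
\emph{Step 3: conclusion.}
Let
\[
D=D'\cup\bigcup_{i=1}^\ell\ \bigcup_{w\in\mathcal W}I^i_n(w).
\]
If $\theta$ avoids $D$, then for every $\theta$-consistent path the interval $I^i_n(u_0\cdots u_{n-1})$ is contained in $D$. This proves (ii). By \eqref{eq:removed} and \eqref{eq:nested}, the sum of the $s$th powers of the lengths of the intervals forming $D$ is at most
\[
4\ell Jne^{-\zeta r}+2\ell e^{(h+3\delta-s\chi')n'}=4\ell Jne^{-\zeta r}+2\ell e^{-\delta n'}.
\]
Both $r$ and $n'$ are at least fixed multiples of $n$, so (i) holds with a suitable $\gamma_0$ for large $n$.

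Finally, every choice in the construction is determined by the order relations among the given endpoints and the grid points. This gives the Borel dependence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\chi'=(h/s+\chi)/2$, so that $h<s\chi'$ and $\chi'<\chi$. Let $a,\gamma_0,\Gamma_0$ be given by Lemma~\ref{lem:key}. Fix $k\geq n\geq\Gamma_0\log(2C|\ZZ|)$.

For $t\leq n$ and a fixed word $w\in\UU^{\leq t}$, let $y_t(w)$ be the state at time $k-n+t$ obtained by starting from $x_*$ exactly $|w|$ steps earlier and applying $w$ with the actual noise. Define
\[
I^i_t(w)=\bigcap_{w'}\Big[g_i(y_t(w'))-e^{-\chi'|w'|},\ g_i(y_t(w'))+e^{-\chi'|w'|}\Big],
\]
where $w'$ ranges over the suffixes of $w$ with $|w'|\geq an$. If there is no such suffix, the interval is $\R$. This is an $(a,\chi')$-interval system. It depends on $\varsigma_{k-n},\ldots,\varsigma_{k-1}$, but not on $\theta$, the supervisor or the initial condition.

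Let $D$ be the random set given by Lemma~\ref{lem:key}, and put $\psi_n(y)=\PP(y\in D)$. This is a Borel function. It does not depend on $k$, because the noise is i.i.d. Define
\[
E_N=\bigcup_{n\geq N}\{y:\psi_n(y)>e^{-\gamma_0n/2}\}
\]
for $N\geq\Gamma_0\log(2C|\ZZ|)$, and $E_N=\R$ for smaller $N$. For a measure $\nu$ as in (i), Fubini's theorem gives $\int\psi_n\,\mathrm{d}\nu=\EE\,\nu(D)\leq e^{-\gamma_0n}$. By Markov's inequality,
\begin{equation}\label{eq:EN}
\nu(E_N)\leq\sum_{n\geq N}e^{-\gamma_0n/2}.
\end{equation}

Now consider a trajectory as in (ii). Let $G$ be the event that
\[
\dd\big(x_{k-n+t},x_{k-n+t}^{[j]}\big)\leq\tfrac12e^{-\chi'j}\qquad\text{whenever }an\leq j\leq t\leq n.
\]
By Lemma~\ref{lem:forget} and Markov's inequality, $G$ fails with probability at most $2L(n+1)^2e^{-(\chi-\chi')an}$. On $G$, for all $i$ and $t\leq n$, the closed interval of radius $\frac12e^{-\chi'n}$ around $g_i(x_{k-n+t})$ is contained in $I^i_t(u_{k-n}\cdots u_{k-n+t-1})$. In particular, the actual trace over the times $k-n,\ldots,k-1$ is $\theta$-consistent.

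If $G$ holds and $\theta$ avoids $D$, then Lemma~\ref{lem:key}(ii) gives, for every $i$,
\[
|g_i(x_k)-\theta_i|>\tfrac12e^{-\chi'n}\geq|g_i(x_k)-g_i(x_k^{[n]})|.
\]
This implies \eqref{eq:main} once $e^{(\chi-\chi')n}\geq2$. Since $\theta$ avoids $E_N$, the probability that \eqref{eq:main} fails is then at most
\begin{equation}\label{eq:fail}
2L(n+1)^2e^{-(\chi-\chi')an}+\ell e^{-\gamma_0n/2}.
\end{equation}
Take $\gamma=\frac14\min\{\gamma_0,(\chi-\chi')a\}$. If $\Gamma$ is sufficiently large in terms of $m,\ell,h,\chi,s$, then \eqref{e:dummy}the bounds \eqref{eq:EN} and \eqref{eq:fail} give (i) and (ii) for all $N\geq\Gamma\log S$. For later use, we also take $\Gamma$ so large that $\sum_{n\geq N}e^{-\gamma n}\leq1/2$ for these $N$.

By Frostman's lemma \cite[Theorem 8.8]{Mat}, a Borel set of positive $s$-dimensional Hausdorff measure carries a nonzero measure $\nu$ as in (i). Hence $E^{(s)}=\bigcap_NE_N$ has dimension at most $s$. Choose $s_j\downarrow h/\chi$ in $(h/\chi,1]$ and put
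\[
E=\bigcap_{j_0}\bigcup_{j\geq j_0}E^{(s_j)}.
\]
Then $\dim_HE\leq h/\chi$. A vector that avoids $E$ avoids $E^{(s_j)}$ for all large $j$. For such a $j$ it avoids $E_N$ for all large $N$, because these sets decrease.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bisim}]
Let $\theta$ avoid $E_N$, with $N\geq\Gamma\log S$. Apply Theorem~\ref{thm:main} to a fixed initial state within distance $R$ of $x_*$ and a fixed admissible command sequence. The event \eqref{eq:main} is then deterministic and has positive probability, so it holds. Thus, on every such trajectory,
\begin{equation}\label{eq:exact}
\Lambda_\theta(x_k)=\Lambda_\theta\big(F_{u_{k-N}\cdots u_{k-1}}(x_*)\big)\qquad\text{for all }k\geq N.
\end{equation}

For (ii), consider all trajectories starting from $x_*$, and relate $(x_k,z_k)$ to $(w,z_k)$, where $w$ consists of the last $\min\{k,N\}$ modes. Related states have equal outputs. For $k<N$ this is because $x_k=F_w(x_*)$, and for $k\geq N$ it is \eqref{eq:exact}. The same command therefore selects the same mode and logic state in both systems, and the successors are related.

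For (i), choose $R$ so that the initial set lies within distance $R$ of $x_*$, and then choose $s$ and $N$. Suppose that two reachable states produce the same outputs under all command sequences of length at most $N$. After $N$ common commands, they have the same logic state and the same last $N$ modes. By \eqref{eq:exact} and induction, their outputs agree forever, so they are bisimilar. There are only finitely many possible responses to the command sequences of length at most $N$, and hence finitely many classes.

For the last assertion, take $s=1$ and $N=\lceil\Gamma\log S+\gamma^{-1}\log(1/\ve)\rceil$. Then $E_N$ has Lebesgue measure at most $\ve$, and $2|\ZZ|m^N\leq(S/\ve)^{\Gamma'}$ for a suitable $\Gamma'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Take $s=1$ and $N=\lceil\Gamma\log S+\gamma^{-1}\log(2T/\ve)\rceil$, and let $\theta$ avoid $E_N$. Run $\HH_\theta$ and $\HH_\theta^N$ with the same noise and the same supervisor. If their traces first differ at time $k$, then $k>N$ and $\Lambda_\theta(x_k)\neq\Lambda_\theta(x_k^{[N]})$. By Theorem~\ref{thm:main}, the first $T$ steps of the traces agree with probability at least $1-\ve/2$.

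Group the noise into independent packets $\omega_j=(\varsigma_{jN},\ldots,\varsigma_{jN+N-1})$. At most $T$ packets are relevant. We replace their laws in $\HH_\theta^N$, one at a time, by empirical laws of $M$ samples.

The packet $\omega_j$ is read only at the times $k$ with $jN<k<(j+2)N$. Let $b$ be a word of labels for these times. Let $w$ be a word of modes for the nonnegative times in $[(j-1)N,(j+2)N)$. Denote by $\mathcal E(w,b)$ the set of values of $\omega_j$ for which the model evaluates the labels $b$ when it is fed the modes $w$. This set also depends on $\omega_{j-1}$ and $\omega_{j+1}$.

Condition on all the other packets and on the randomization of the supervisor. The trace up to time $jN$ is then fixed. The word $b$ determines the rest of the trace, and in particular a mode word $w(b)$. By induction on time, $b$ occurs exactly when $\omega_j\in\mathcal E(w(b),b)$. Replacing the law $\mu$ of $\omega_j$ by $\widehat\mu$ therefore changes the law of the trace, in total variation, by at most
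\[
\EE_{\omega_{j-1},\omega_{j+1}}\sum_{w,b}\big|\widehat\mu(\mathcal E(w,b))-\mu(\mathcal E(w,b))\big|.
\]
This expression does not involve the supervisor. If $\widehat\mu$ is the empirical law of $M$ independent samples from $\mu$, then its expectation is at most $m^{3N}4^{\ell N}/\sqrt M$. Fix samples for which it does not exceed this value, and pass to the next packet.

With $M=\lceil(2Tm^{3N}4^{\ell N}/\ve)^2\rceil$, the total change is at most $\ve/2$. The resulting model is a Markov decision process. Its state consists of the time, the logic state, the last $\min\{k,N\}$ modes, and the sample indices of at most two packets. It has at most $2T|\ZZ|m^NM^2\leq(ST/\ve)^{\Gamma'}$ states, for a suitable $\Gamma'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
We first show that every stationary law satisfies $\EE\,\dd(x_0,x_*)\leq L_0$. Applying Lemma~\ref{lem:forget} conditionally on the initial state shows that $\dd(x_k,x_k^{[k]})\to0$ in probability. The same lemma, with $j=0$, gives $\EE\,\dd(x_k^{[k]},x_*)\leq L_0$. By stationarity, $\dd(x_k^{[k]},x_*)$ converges in distribution to $\dd(x_0,x_*)$, and Fatou's lemma proves the claim. In particular, in the noise-free case Theorem~\ref{thm:main} applies to the uniform law on any periodic orbit, and Lemma~\ref{lem:forget} shows that every periodic point lies within distance $L_0$ of $x_*$.

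(i) Suppose that there are $M>2|\ZZ|m^N$ distinct ergodic stationary laws. Start one chain from each, independently of the noise, and drive all the chains with the same noise. Call a chain \emph{good} if $\Lambda_\theta(x_k)=\Lambda_\theta(x_k^{[k]})$ for every $k\geq N$. By Theorem~\ref{thm:main} with $n=k$, each chain is good with probability at least $1-\sum_{k\geq N}e^{-\gamma k}\geq1/2$.

The expected number of good chains thus exceeds $|\ZZ|m^N$. So, with positive probability, two good chains have the same data $(u_0\cdots u_{N-1},z_N)$. By induction, they then have the same replicas $x_k^{[k]}$, labels, modes and logic states at all times $k\geq N$. By Lemma~\ref{lem:forget}, $\sum_k\dd(x_k,x_k^{[k]})$ is almost surely finite for each chain. Hence these two chains are asymptotic to each other. However, their stationary laws give different integrals to some bounded Lipschitz function on $X\times\ZZ$. This contradicts the ergodic theorem.

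Now let $X=\R^d$ and start from $x_*$. By Lemma~\ref{lem:forget}, the time averages of the laws of $(x_k,z_k)$ are tight. Let $\mu$ be a weak limit point. By \eqref{eq:main} and the portmanteau theorem, the open set $\{\min_i|g_i-\theta_i|<e^{-\chi n}\}$ has $\mu$-measure at most $e^{-\gamma n}$ for every $n\geq N$. So $\mu$ gives no mass to the switching surfaces. Away from these surfaces the label is locally constant, and Assumption~\ref{ass} makes the transition kernel weakly continuous. We may therefore pass to the limit in the Krylov--Bogolyubov argument, and $\mu$ is stationary. Its ergodic decomposition provides an ergodic stationary law.

(ii) Given an initial state, enlarge $R$ and $N$ if necessary so that \eqref{eq:exact} applies. The pair formed by the last $N$ modes and the logic state then evolves under a map of a finite set. The trace is therefore eventually periodic. By Assumption~\ref{ass}, the composition of the modes over one period has an iterate that is a strict contraction of the complete space $X$. Hence the trajectory converges exponentially to a periodic sequence. The positive margin in \eqref{eq:main}, with $n=N$, shows that this sequence has the same labels as the trajectory. It is thus an orbit of the closed loop.

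Finally, \eqref{eq:exact} holds with the original $N$ on every periodic orbit. Two periodic points with the same logic state and the same last $N$ modes have the same future trace. Their orbits converge to each other, so the points coincide. There are thus at most $|\ZZ|m^N$ periodic points.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
Take $s=1$ and put $r_n=m^{-3n}e^{-\chi n}$. For a fixed word $w$, let $y(w)$ be the random state reached from $x_*$ by applying $w$ from time $0$. Define
\[
\psi'_n(t)=\sum_{i=1}^\ell\sum_{|w|<n}\PP\big(|g_i(y(w))-t|\leq r_n\big).
\]
Its Lebesgue integral is at most $2\ell m^{-2n}$. By Markov's inequality and the Borel--Cantelli lemma, almost every $t$ satisfies $\psi'_n(t)\leq m^{-n}$ for all large $n$. Use this bound for the times $k<n$, and Theorem~\ref{thm:main} for $k\geq n$. For $\theta$ avoiding a null set and all large $n$, every supervisor then satisfies
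\[
\sup_k\PP\big(\min_i|g_i(x_k)-\theta_i|\leq r_n\big)\leq e^{-\gamma n}+\ell m^{-n}.
\]

Let $\widetilde x_k$ follow $\Pi\circ F$ from $x_*$, with the modes and the noise of the true trajectory. Telescoping over the roundings, as in Lemma~\ref{lem:forget}, gives $\EE\,\dd(x_k,\widetilde x_k)\leq c\ve/(1-e^{-\chi})$. Choose the largest $n$ with $r_n\geq\sqrt\ve$. Then
\[
\PP\big(\Lambda_\theta(x_k)\neq\Lambda_\theta(\widetilde x_k)\big)\leq e^{-\gamma n}+\ell m^{-n}+\frac{c\sqrt\ve}{1-e^{-\chi}}\leq\ve^{\gamma'}
\]
for all sufficiently small $\ve$, with $\gamma'>0$ depending only on $m$, $\chi$ and $\gamma$.

A supervisor for either system can be used on the other one, with the same noise, until the labels first differ, and can be continued arbitrarily afterwards. Up to that time the rounded system follows $\widetilde x_k$. A union bound over the $T$ steps completes the proof.
\end{proof}

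\end{document}
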